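# A Square-Root Law for Equilibrium Uniqueness in Regularized General-Sum LQ Games with a Stable Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of relative entropy regularization needed for a unique Nash Equilibrium (NE) in a discounted general-sum Linear-Quadratic (LQ) game. The plant is stable and the agents share a common history. Policies may be nonlinear, non-Gaussian and history dependent. We consider the NE that are non-explosive, meaning that their control power obeys a fixed small-gain bound. Let $\tau$ be the regularization parameter and $H$ the effective horizon. If $\tau\ge C\sqrt H$, there is exactly one such NE. It is linear Gaussian, and policy optimization reaches it at a linear rate. The order $\sqrt H$ is sharp under an identifiability condition and a rank condition on the externalities. In that case, for $\tau$ between a constant and $c\sqrt H$, the equilibrium cost vectors fill a ball of radius proportional to $H/\tau$. The uniqueness argument also applies to finite Markov games with a common history.

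## I. Introduction

Entropy regularization is widely used in multi-agent Reinforcement Learning (RL), partly in the hope that it leaves a single equilibrium to be learned. Zaman, Aggarwal, Bastopcu and Başar [1] studied this in finite-horizon Entropy-Regularized General-Sum (ERGS) LQ games. They derived linear Gaussian equilibria by backward induction. They also gave a lower bound on $\tau$ under which the induction has one solution and Policy Optimization (PO) finds it. For a stable plant, their bound can be met independently of the horizon.

Continuing tasks have no last stage from which to start an induction. Agents with memory can reward and punish one another indefinitely, and uniqueness for the Riccati equations says nothing about such behavior. We ask how much regularization is needed to exclude it. Under the conditions stated below, the answer is the square root of the effective horizon.

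**Literature Review.** Policy gradient can fail in general-sum LQ games [2]. In finite horizon it converges under noise or diagonal dominance conditions [3], [4]. Nondegenerate noise removes the multiplicity caused by memory in finite horizon, again by backward induction [5, Ch. 6]. Recent infinite-horizon studies of equilibrium selection and learning [6]–[8] work within linear or affine state feedback. The possibility of other equilibria is noted in [6].

The closest result on scaling is due to Sugaya and Wolitzky [9]. They bound incentives in repeated games by a quantity that grows as the square root of the horizon times the monitoring precision. Their bound allows private monitoring and shows that play is *approximately* myopic when this quantity is small. We need exact uniqueness, with an unbounded state and unbounded costs.

Our proofs borrow two ideas. Combining an exponential transform with a John–Nirenberg type estimate comes from quadratic backward stochastic differential equations [10], [11]. Sustaining equilibria by moving continuation values along tangent hyperplanes comes from repeated games [12]–[14].

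**Contributions:** For a stable plant and a common history, we prove the following.

1. If $\tau\ge C\sqrt H$, the linear Gaussian NE is the only non-explosive NE (Theorem III.7), and PO converges to it linearly (Theorem IV.1).
2. If $\tau_0\le\tau\le c\sqrt H$ and Assumption IV.2 holds, there is a continuum of non-explosive NE. Some lower every agent's cost by order $H/\tau$, which is the largest possible order among non-explosive profiles (Theorem IV.3).
3. Without a restriction such as non-explosiveness, uniqueness can fail for all large $\tau$ (Proposition IV.4). In finite games, no such restriction is needed (Theorem IV.5).

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_P^2=x^\top Px$. Relative entropy is $\mathrm{KL}$, and $\mathbb E_t$ is expectation given the history at time $t$. The positive constants $C,c$ may change from line to line. They depend only on the model matrices and the parameters in Assumption II.2, and never on $\tau$, the discount factor or the initial state. "Large $\tau$" means $\tau$ above such a constant.

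## II. Problem Formulation

There are $N\ge2$ agents with actions $u^i_t\in\mathbb R^p$. Starting from a given $x_0\in\mathbb R^m$, the state obeys

$$x_{t+1}=Ax_t+\sum_{i=1}^NB^iu^i_t+\omega_t,\tag{1}$$

where the $\omega_t\sim\mathcal N(0,\Sigma)$ are independent and $\Sigma\succeq0$. Put $B=[B^1\cdots B^N]$.

The common history $h_t$ contains $x_0,\dots,x_t$ and public signals $o_1,\dots,o_t$. The signal $o_{t+1}$ is drawn from an arbitrary Borel kernel given $(h_t,u_t,x_{t+1})$. It may be empty, reveal the actions, or provide public randomization. A policy is a sequence of Borel kernels $\pi^i_t(\cdot\,|h_t)$, and agents randomize independently.

Fix $\beta\in(0,1)$ and let $H=1/(1-\beta)$. With $Q^i\succeq0$, $R^i\succ0$ and the prior $\mu=\mathcal N(0,I)$, agent $i$ minimizes

$$J^i=\mathbb E\sum_{t\ge0}\beta^tc^i_t,\qquad c^i_t=|x_t|^2_{Q^i}+|u^i_t|^2_{R^i}+\tau\,\mathrm{KL}(\pi^i_t\|\mu).\tag{2}$$

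**Definition II.1.** A profile $\pi$ is a NE if $J^i(\pi)\le J^i(\tilde\pi^i,\pi^{-i})$ for every $i$ and every policy $\tilde\pi^i$.

**Assumption II.2.** The matrix $A$ is Schur stable, and state coordinates are chosen so that $\|A\|<1$. Parameters $b\ge2\sqrt p$, $\eta\in[0,1)$ and $\gamma>0$ are fixed with

$$r_0:=\|A\|+\gamma\sum_j\|B^j\|<1.$$

**Definition II.3.** Let $\bar x_t^2=(1-\eta)\sum_{s\le t}\eta^{t-s}|x_s|^2$. A policy is *non-explosive* if, at every history,

$$(\mathbb E_t|u^i_t|^2)^{1/2}\le b+\gamma\bar x_t .$$

This limits only the power of the actions. Their distribution and their dependence on the past are arbitrary. A non-explosive NE consists of such policies and must withstand all deviations, including explosive ones.

## III. Nash Equilibrium Characterization

We first construct the linear Gaussian equilibrium. We then express any other equilibrium through its excess values over this one and show that these vanish. Assumption II.2 is in force throughout.

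Put $R^i_\tau=R^i+\frac\tau2I$. For stacked gains $K$, let $L=A+BK$ and define

$$P^i=Q^i+K^{i\top}R^i_\tau K^i+\beta L^\top P^iL,\qquad M^i=R^i_\tau+\beta B^{i\top}P^iB^i,\tag{3}$$

$$\Psi^i(K)=-\beta(M^i)^{-1}B^{i\top}P^i(L-B^iK^i),\qquad \Sigma^i=\tfrac\tau2(M^i)^{-1}.\tag{4}$$

These are stationary versions of the formulas in [1].

**Lemma III.1.** *There is $C_0$ such that, for large $\tau$, $\Psi$ maps the set $\max_i\|K^i\|\le C_0/\tau$ into itself. On this set $\|P^i\|\le C$ and $\frac12I\preceq\Sigma^i\preceq I$, and both $\Psi$ and $\Sigma^i$ are $(C/\tau)$-Lipschitz.*

*Proof.* Let $\bar p=1+\max_i\|Q^i\|/(1-\|A\|^2)$ and $C_0=2\bar p\max_i\|B^i\|$. On the set, $\|L\|\le\|A\|+O(1/\tau)$ and $K^{i\top}R^i_\tau K^i=O(1/\tau)$. Thus $\|P^i\|\le\bar p$ and $\|L-B^iK^i\|\le1$ for large $\tau$. Since $\|(M^i)^{-1}\|\le2/\tau$, the set is invariant, and the bounds on $\Sigma^i$ follow from (4).

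The map $K\mapsto K^{i\top}R^i_\tau K^i$ is $C$-Lipschitz on the set, and hence so is $P^i$. Therefore $(M^i)^{-1}$ is $(C/\tau^2)$-Lipschitz, which gives the last claim. ∎

From now on $K$ is the fixed point of $\Psi$, and $\pi^{i*}=\mathcal N(K^ix_t,\Sigma^i)$. For large $\tau$ we have $|K^ix_t|\le\gamma\bar x_t$, so $\pi^*$ is non-explosive. Let $V^i(x)=|x|^2_{P^i}+q^i$, where

$$(1-\beta)q^i=-\tfrac\tau2\log\det\Sigma^i+\beta\operatorname{Tr}P^i\Big(\Sigma+\sum_{j\ne i}B^j\Sigma^jB^{j\top}\Big).$$

Write $v^i_t=u^i_t-K^ix_t$, and identify $\pi^i_t$ with the law of $v^i_t$. Then $\pi^{i*}$ becomes $\nu^i=\mathcal N(0,\Sigma^i)$. With $d^i_t=\sum_{j\ne i}B^jv^j_t$, define

$$a^i_t=\tfrac{2\beta}\tau B^{i\top}P^i\,\mathbb E_td^i_t,\qquad \zeta^i_t=\tfrac\beta\tau\Big(2x_t^\top L^\top P^i\,\mathbb E_td^i_t+\mathbb E_t|d^i_t|^2_{P^i}-\mathbb E_\nu|d^i|^2_{P^i}\Big).$$

The fixed-point equation reads $R^i_\tau K^i+\beta B^{i\top}P^iL=0$. It implies

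$$|x|^2_{Q^i}+|u^i|^2_{R^i_\tau}+\beta|Lx+B^iv^i|^2_{P^i}=|x|^2_{P^i}+|v^i|^2_{M^i}.$$

Expanding $\log(d\pi^{i*}/d\mu)$ in (2) now gives, for action laws with finite second moments,

$$\mathbb E_t[c^i_t+\beta V^i(x_{t+1})]-V^i(x_t)=\tau\Big(\mathrm{KL}(\pi^i_t\|\nu^i)+a_t^{i\top}\mathbb E_tv^i_t+\zeta^i_t\Big).\tag{5}$$

**Lemma III.2.** *There are $c_1,c_2\ge1$ and $r\in(0,1)$ such that $y_t=1+c_1|x_t|^2+c_2\bar x_t^2$ has the following properties for large $\tau$.*

*(a) If all policies are non-explosive, then $\mathbb E_ty_{t+1}\le ry_t+C$.*

*(b) If $\pi^{-i}$ is non-explosive, then $\mathbb E[y_{t+1}|h_t,v^i_t]\le ry_t+C(1+|v^i_t|^2)$.*

*(c) In all cases, $y_{t+1}\le ry_t+C(1+|v_t|^2+|\omega_t|^2)$.*

*Proof.* Let $\gamma_B=\gamma\sum_j\|B^j\|$. In each case the conditional $L^2$ norm of $x_{t+1}$ (in (c), its length) is at most $\|A\||x_t|+\gamma_B\bar x_t+D$. Here $D^2$ has the form of the last term in the claim. By convexity, the square is at most

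$$\|A\||x_t|^2+\gamma_B\bar x_t^2+D^2/(1-r_0).$$

Also $\bar x_{t+1}^2=\eta\bar x_t^2+(1-\eta)|x_{t+1}|^2$. So $(|x|^2,\bar x^2)$ satisfies a linear recursive inequality whose matrix $\Gamma$ is nonnegative with row sums below one. Take $(c_1,c_2)=(1,1)(I-\Gamma)^{-1}$. ∎

Let $\kappa_t=\sum_j\mathrm{KL}(\pi^j_t\|\nu^j)$. Talagrand's inequality [15] states that the squared 2-Wasserstein distance from a law to a Gaussian with covariance $\preceq I$ is at most twice their relative entropy. Thus $|\mathbb E_tv^i_t|\le\sqrt{2\kappa_t}$. If $\pi^{-i}$ is non-explosive, its distance from $\nu^{-i}$ is also at most $C\sqrt{y_t}$. An optimal coupling and Cauchy–Schwarz then give

$$|a^i_t|\le\frac C\tau\sqrt{\min(\kappa_t,y_t)},\qquad|\zeta^i_t|\le\frac C\tau\sqrt{y_t\min(\kappa_t,y_t)}.\tag{6}$$

For a function $W^i_t$ of the history, put $Z^i_t(v)=\beta\,\mathbb E[W^i_{t+1}|h_t,v^i_t=v]$. We consider the Bellman equation

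$$W^i_t=(\mathcal TW^i)_t:=-\log\int e^{-\zeta^i_t-a_t^{i\top}v-Z^i_t(v)}\,\nu^i(dv)\tag{7}$$

and the associated policy

$$\hat\pi^i_t(dv)=e^{W^i_t-\zeta^i_t-a_t^{i\top}v-Z^i_t(v)}\,\nu^i(dv).\tag{8}$$

**Lemma III.3.** *Let $\tau$ be large and $\pi^{-i}$ non-explosive.*

*(a) Equation (7) has a solution with $|W^i_t|\le(C_1y_t+C_2H)/\tau$, and its policy $\hat\pi^i$ has finite cost.*

*(b) For any solution with $\sup|W^i_t|/y_t<\infty$, every policy $\pi^i$ of finite cost satisfies*

$$J^i=V^i(x_0)+\tau W^i_0+\tau\,\mathbb E\sum_t\beta^t\,\mathrm{KL}(\pi^i_t\|\hat\pi^i_t).\tag{9}$$

*Proof.* By (6), $|\zeta^i_t+a_t^{i\top}v|\le C'(y_t+|v|^2)/\tau$ for some constant $C'$. Choose $C_1=(C'+1)/(1-r)$. For fixed $C$ and large $\tau$, we have $\log\int e^{\pm C|v|^2/\tau}d\nu^i=O(1/\tau)$. Lemma III.2(b) therefore gives a constant $y_*$ such that, for either sign and any $\Lambda\ge0$,

$$\pm W^i_{t+1}\le\Lambda+\frac{C_1y_{t+1}}\tau\quad\Longrightarrow\quad\pm(\mathcal TW^i)_t\le\beta\Lambda+\frac{C_1y_t-y_t+y_*}\tau.\tag{10}$$

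Take $C_2=y_*$ and $\Lambda=C_2H/\tau$. The monotone operator $\mathcal T$ then preserves the interval in (a). Its iterates from the upper endpoint decrease to a solution, by dominated convergence.

The density in (8) is at most $\exp(C(H+y_t+|v|^2)/\tau)$. Jensen's inequality applied to $e^{|v|^2/4}$ gives $\int|v|^2d\hat\pi^i_t\le C+C(H+y_t)/\tau$. Hence $\sup_t\mathbb Ey_t<\infty$ under $(\hat\pi^i,\pi^{-i})$, by Lemma III.2(b). The density bound also controls the relative entropy, so the cost is finite.

For (b), finite cost implies $\sum_t\beta^t\mathbb E|u^i_t|^2<\infty$. Since $|v^i_t|^2\le2|u^i_t|^2+Cy_t/\tau^2$, Lemma III.2(b) gives $\sum_t\beta^t\mathbb Ey_t<\infty$. By (5) and (8),

$$\mathbb E_t\big[c^i_t+\beta(V^i(x_{t+1})+\tau W^i_{t+1})\big]=V^i(x_t)+\tau W^i_t+\tau\,\mathrm{KL}(\pi^i_t\|\hat\pi^i_t).$$

Summing with weights $\beta^t$ proves (9). ∎

Against $\pi^{-i*}$, the function $W^i\equiv0$ solves (7). Hence $\pi^*$ is a NE.

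For the rest of this section, fix any non-explosive NE $\pi$ and take each $W^i$ from Lemma III.3(a). By (9), $\pi^i_t=\hat\pi^i_t$ almost surely. In particular $\pi^i_t$ and $\nu^i$ have the same null sets, so almost sure bounds may be used inside (7). All statements below hold almost surely, and $Z^i_t$ stands for $Z^i_t(v^i_t)$.

**Lemma III.4.** *For large $\tau$, there are adapted processes $\xi^i_t,U^i_t,k^i_t$ such that, with $k_t=\sum_ik^i_t$,*

$$W^i_t=\xi^i_t+U^i_t,\qquad e^{U^i_t}=\mathbb E_te^{Z^i_t},\qquad k^i_t=U^i_t-\mathbb E_tZ^i_t\ge0,\tag{11}$$

$$\kappa_t\le2k_t,\qquad|\xi^i_t|\le\frac C\tau\min\big(\sqrt{y_tk_t},\,y_t\big).\tag{12}$$

*Proof.* Put $\tilde\nu=\mathcal N(-\Sigma^ia^i_t,\Sigma^i)$, $\xi^i_t=\zeta^i_t-\frac12|a^i_t|^2_{\Sigma^i}$ and $U^i_t=W^i_t-\xi^i_t$. Completing the square in (8) gives $\pi^i_t=e^{U^i_t-Z^i_t}\tilde\nu$. This proves (11), with $k^i_t=\mathrm{KL}(\pi^i_t\|\tilde\nu)$. Moreover,

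$$\mathrm{KL}(\pi^i_t\|\nu^i)=k^i_t-a_t^{i\top}\mathbb E_tv^i_t-\tfrac12|a^i_t|^2_{\Sigma^i}\le k^i_t+C\kappa_t/\tau .$$

Summing over $i$ gives $\kappa_t\le2k_t$. The bound on $\xi^i_t$ follows from (6). ∎

The expectation in $e^U=\mathbb E_te^Z$ is under the *equilibrium* law. This lets us bound an agent's value without estimating how the others behave after a prolonged deviation.

Let $\Lambda$ be the least number in $[1,\infty)$ such that

$$W^i_t\le\Lambda+C_1y_t/\tau\qquad\text{for all }i,t.$$

Lemma III.3 gives $\Lambda\le1+C_2H/\tau$. We now assume $\tau\ge C_*\sqrt H$. By increasing the constant $C_*$, we can make $1/\tau$, $H/\tau^2$ and $\Lambda/\tau$ as small as required.

**Lemma III.5.** *There are constants $\alpha>0$ and $r_1<1$ such that, for all $t,s,T\ge0$ and $0\le\theta\le c/\Lambda$,*

$$|W^i_t|+\mathbb E_t\sum_{l\ge0}\beta^lk_{t+l}\le C(\Lambda+y_t/\tau),\tag{13}$$

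$$\log\mathbb E_te^{\alpha y_{t+1}}\le\alpha r_1y_t+C\Lambda,\qquad\log\mathbb E_te^{\alpha y_{t+s}}\le\alpha y_t+C\Lambda,\tag{14}$$

$$\log\mathbb E_t\exp\Big(\theta\sum_{l=0}^Ty_{t+l}\Big)\le C\theta(y_t+T).\tag{15}$$

*Proof.* By (11) and Lemma III.3(a),

$$W^i_t=\mathbb E_t\sum_{l\ge0}\beta^l(\xi^i_{t+l}+k^i_{t+l}).$$

By (12), $N|\xi^i_t|\le k_t/2+Cy_t/\tau^2$. By Lemma III.2(a), $\mathbb E_t\sum_l\beta^ly_{t+l}\le C(H+y_t)$. Summing the representation over $i$ and using the definition of $\Lambda$ bounds the sum in (13). Substituting that bound back bounds $|W^i_t|$.

The density in (8) is therefore at most $\exp(C\Lambda+C(y_t+|v|^2)/\tau)$. Thus $\mathbb E_te^{|v^i_t|^2/4}\le e^{C(\Lambda+y_t/\tau)}$. Lemma III.2(c) and independence give the first part of (14), for small $\alpha$ and $r_1=(1+r)/2$. Iterating with Jensen's inequality gives the second part.

For (15), put $r_2=(1+r_1)/2$. We claim that

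$$\log\mathbb E_te^{\theta y_{t+1}}\le\theta(r_2y_t+C)\qquad(0\le\theta\le c/\Lambda).\tag{16}$$

If $y_t\ge C_3\Lambda$ with $C_3$ large, this follows from (14) and Jensen's inequality. Otherwise $\mathbb E_te^{\alpha y_{t+1}}\le e^{C_4\Lambda}$. Put $Y=2C_4\Lambda/\alpha$. For $\theta\le\alpha/4$ and $y>Y$ we have $ye^{\theta y}\le Ce^{\alpha y-C_4\Lambda}$. Using $e^{\theta y}\le1+\theta ye^{\theta y}$ and splitting at $Y$, we get

$$\mathbb E_te^{\theta y_{t+1}}\le1+\theta\big(e^{\theta Y}(ry_t+C)+C\big).$$

For small $c$ we have $e^{\theta Y}r\le r_2$, which proves (16).

Consequently $\exp\big(\theta[(1-r_2)\sum_{l<T}y_{t+l}+y_{t+T}-CT]\big)$ is a supermartingale in $T$. This gives (15) after rescaling $\theta$. ∎

At $\tau\asymp\sqrt H$, we know so far only that $\Lambda=O(\sqrt H)$. The next lemma is the main step. It excludes large punishments that are themselves enforced by further punishments.

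**Lemma III.6.** *If $C_*$ is large enough, then $\Lambda\le C$.*

*Proof.* If $y_t>y_*$, then (10) gives $W^i_t\le\beta\Lambda+C_1y_t/\tau$. Now consider a history with $y_t\le y_*$. Condition on it and relabel its time as $0$.

For $\lambda\ge1$, (11) and Jensen's inequality give

$$e^{\lambda W^i_s}\le e^{\lambda\xi^i_s}\,\mathbb E_se^{\lambda\beta W^i_{s+1}}.$$

Let $T\le3H$ be the least integer with $\beta^T\le1/4$, and put $X=\sum_{s<T}|\xi^i_s|$. Iterating with $\lambda=4\beta^s$ yields

$$e^{4W^i_0}\le e^\Lambda\,\mathbb Ee^{4X+C_1y_T/\tau}\le Ce^\Lambda(\mathbb Ee^{8X})^{1/2}.\tag{17}$$

The last step uses Cauchy–Schwarz and $\log\mathbb Ee^{2C_1y_T/\tau}\le C\Lambda/\tau$, which follows from (14) and Jensen's inequality.

To bound $X$, define

$$S=\sum_{s<T}y_s,\qquad D=\sum_{s<T}k_s\mathbf 1\{y_s\le\tau\}.$$

For any $s<T$, apply (13) at the first time from $s$ onward at which $y\le\tau$. Discount factors within the window exceed $1/4$, so

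$$\mathbb E_s\sum_{s\le l<T}k_l\mathbf 1\{y_l\le\tau\}\le C_5\Lambda .$$

Expanding $D^n$ over ordered indices and conditioning successively gives $\mathbb ED^n\le n!\,(C_5\Lambda)^n$. This is Khasminskii's argument, and it implies $\mathbb Ee^{D/(2C_5\Lambda)}\le2$.

Let $\mathcal G$ be the event that $y_s\le\tau$ for all $s<T$. On $\mathcal G$, (12) and Young's inequality give

$$8X\le\frac D{4C_5\Lambda}+\frac{C\Lambda S}{\tau^2}.$$

Since $\Lambda/\tau$ is small, (15) applies with $\theta=2C\Lambda/\tau^2$. By Cauchy–Schwarz,

$$\mathbb E[e^{8X};\mathcal G]\le\sqrt2\,e^{C\Lambda H/\tau^2}.$$

Off $\mathcal G$ we use $X\le CS/\tau$. Applying (15) with $\theta=16C/\tau$, and (14) with a union bound, gives

$$\mathbb E[e^{8X};\mathcal G^c]^2\le\mathbb Ee^{16X}\,\mathbb P(\mathcal G^c)\le3H\,e^{CH/\tau+C\Lambda-\alpha\tau}\le3\tau^2e^{-\alpha\tau/2}\le1.$$

Substituting in (17), we find $4W^i_0\le\Lambda+C\Lambda H/\tau^2+C$, and so $W^i_0\le\Lambda/2+C$.

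The two cases and the minimality of $\Lambda$ give $\Lambda\le\max\{1,\beta\Lambda,\Lambda/2+C\}$. Since $\Lambda$ is finite and $\beta<1$, the claim follows. ∎

**Theorem III.7.** *Under Assumption II.2, there is a constant $C_*$ with the following property. For every $\beta\in(0,1)$, every public signal structure, every $x_0$ and every*

$$\tau\ge C_*\sqrt H,$$

*the linear Gaussian profile $\pi^*$ is a non-explosive NE, and every non-explosive NE coincides with it almost surely at all times.*

*Proof.* Only uniqueness remains. Let $f(w)=e^w-1-w$, which is convex and vanishes only at zero, and let $F_t=\sum_if(W^i_t)$. By (11), Jensen's inequality and $f(\beta w)\le\beta f(w)$,

$$\sum_if(U^i_t)+k_t=\sum_i\mathbb E_tf(Z^i_t)\le\beta\,\mathbb E_tF_{t+1}.\tag{18}$$

By Lemma III.6 and (12), both $U^i_t$ and $W^i_t$ are at most $\ell=C+Cy_t/\tau$. Also $|\xi^i_t|\le\varepsilon\sqrt{k_t}$ with $\varepsilon=C\sqrt{y_t}/\tau$. On $(-\infty,\ell]$ we have $f''\le e^\ell$, and integrating $(f'^2)'=2f'f''$ from zero gives $f'^2\le2e^\ell f$. Taylor's formula and Young's inequality now yield

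$$\begin{aligned}F_t&\le\sum_if(U^i_t)+\varepsilon\sqrt{k_t}\sum_i|f'(U^i_t)|+\tfrac N2e^\ell\varepsilon^2k_t\\&\le\Big(1+\tfrac N2e^\ell\varepsilon^2\Big)\Big(\sum_if(U^i_t)+k_t\Big).\end{aligned}$$

With (18), this gives

$$F_t\le\beta(1+g_t/\tau^2)\,\mathbb E_tF_{t+1},\qquad g_t=Cy_te^{Cy_t/\tau}.\tag{19}$$

Introduce the weight $w_t=1+e^{\alpha y_t}/\tau^2$. By (14) and Lemma III.6, $\mathbb E_tw_{t+1}\le1+Ce^{\alpha r_1y_t}/\tau^2$. Since $r_1<1$, for large $\tau$ we have

$$g_t+C(1+g_t)e^{\alpha r_1y_t}\le e^{\alpha y_t}+C_6 .$$

Hence $(1+g_t/\tau^2)\,\mathbb E_tw_{t+1}\le(1+C_6/\tau^2)w_t$.

The number $\mathcal M=\sup_t\operatorname{ess\,sup}F_t/w_t$ is finite by (13). By (19),

$$\mathcal M\le\beta(1+C_6/\tau^2)\,\mathcal M .$$

If $\tau^2\ge C_6H$, the factor is at most $1-H^{-2}$, so $\mathcal M=0$. Then $k_t=0$ by (18), and $\kappa_t=0$ by (12). Thus $\pi^i_t=\pi^{i*}_t$ for all $i$ and $t$. ∎

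## IV. Policy Optimization (PO) & Sharpness Analysis

Theorem III.7 justifies searching over linear Gaussian policies alone. We use a stationary form of the iteration in [1].

**Algorithm 1: PO for discounted ERGS games**

1. Initialize $K^i=0$ for all $i$.
2. Each agent evaluates $P^i$ from (3).
3. All agents simultaneously set $\Sigma^i$ by (4) and replace $K^i$ by $\Psi^i(K)$.
4. Return to step 2.

**Theorem IV.1.** *Under Assumption II.2 and for large $\tau$, the gains and covariances after $l$ iterations are within $(C/\tau)^l$ of those of $\pi^*$, uniformly in $\beta$. If $\tau\ge C_*\sqrt H$, this limit is the only non-explosive NE.*

*Proof.* The iterates stay in the set of Lemma III.1, on which both updates are $(C/\tau)$-Lipschitz. The second claim is Theorem III.7. ∎

Convergence needs only a constant $\tau$. We show next that uniqueness does need the larger amount.

### A. Inadequate Regularization

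Let $P^i_0=\sum_{t\ge0}(A^\top)^tQ^iA^t$.

**Assumption IV.2.** (a) Either the actions are public or $B$ has full column rank. (b) No nonzero $n\in\mathbb R^N$ satisfies $\sum_{i\ne j}n_iB^{j\top}P^i_0B^j=0$ for every $j$.

For two agents, (b) says only that $B^{2\top}P_0^1B^2\ne0$ and $B^{1\top}P_0^2B^1\ne0$. That is, each agent's action affects the other's cost.

**Theorem IV.3.** *Under Assumptions II.2 and IV.2, there are constants $\tau_0,c_*>0$ such that the following holds whenever*

$$\tau_0\le\tau\le c_*\sqrt H .$$

*For every $\Delta\in\mathbb R^N$ with $|\Delta|\le c_*H/\tau$, there is a non-explosive, subgame perfect NE with costs $J^i=V^i(x_0)+\Delta_i$. Conversely, every non-explosive profile satisfies*

$$\sum_i\big(J^i-V^i(x_0)\big)\ge-C(H+|x_0|^2)/\tau .$$

*Proof.* We build a bounded solution $W_t\in\mathbb R^N$ of (7) forward in time, starting from $W_0=\Delta/\tau$.

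By Assumption IV.2(a), the history at time $t+1$ reveals $\tilde v_t=v_t+\omega'_t$. If actions are public, take $\omega'_t=0$. Otherwise take $\tilde v_t=B^+(x_{t+1}-Lx_t)$, where $B^+$ is a left inverse of $B$, so that $\omega'_t=B^+\omega_t$.

If $W_t=0$, everyone plays $\pi^*$ and $W_{t+1}=0$. Otherwise write $W_t=\rho n$ with $\rho>0$ and $|n|=1$, and put

$$G_j=\sum_{i\ne j}n_iB^{j\top}P^iB^j .$$

Since $P^i\to P^i_0$ as $\tau,H\to\infty$, Assumption IV.2(b) gives an agent $j$ and a unit vector $\psi$ with

$$|\psi^\top\Sigma^jG_j\Sigma^j\psi|\ge c .$$

The vector $\psi$ can be taken from a fixed finite set, so the choice is measurable. As $\|G_j\|\le C|n_{-j}|$, we also have $|n_{-j}|\ge c$. Define $z\in\mathbb R^N$ by $z_j=1$ and $z_{-j}=-n_jn_{-j}/|n_{-j}|^2$. Then $z\perp n$ and $|z|\le C$.

Let $\sigma$ have the sign of $\psi^\top\Sigma^jG_j\Sigma^j\psi$ and magnitude

$$|\sigma|=\frac{c_3\,\rho}{(1+\rho)\tau},$$

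where $c_3$ is a small constant. Put $\chi=\mathbb E\cos(\psi^\top\omega'^j_t)\in[c,1]$. Agents $i\ne j$ play $\nu^i$, and agent $j$ plays

$$\pi^j_t(dv)\propto e^{-\sigma\chi\cos(\psi^\top v)}\,\nu^j(dv).$$

This density is at most $e^{2|\sigma|}\le4$, so the policies are non-explosive. All the laws are even. Therefore $a^i_t=0$ for all $i$, $\zeta^j_t=0$, and

$$n^\top\zeta_t=\frac\beta\tau\int v^\top G_jv\;(\pi^j_t-\nu^j)(dv).$$

Under $\nu^j$,

$$\operatorname{Cov}\big(\cos\psi^\top v,\;v^\top G_jv\big)=-\psi^\top\Sigma^jG_j\Sigma^j\psi\;e^{-\psi^\top\Sigma^j\psi/2}.$$

Expanding in $\sigma$ thus gives, for small $c_3$,

$$n^\top\zeta_t\ge c|\sigma|/\tau,\qquad|\zeta_t|\le C|\sigma|/\tau,\qquad\kappa_t=\mathrm{KL}(\pi^j_t\|\nu^j)\le C\sigma^2.\tag{20}$$

With $e_j$ the $j$th unit vector, define

$$\beta W_{t+1}=W_t-\zeta_t-\kappa_te_j+\sigma z\Big(\cos\psi^\top\tilde v^j_t-\mathbb E_t\cos\psi^\top\tilde v^j_t\Big),\tag{21}$$

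where the expectation is under the prescribed policies.

We check (7) and (8). For $i\ne j$, the law of $\tilde v^j_t$ does not depend on $v^i_t$. So $Z^i_t=W^i_t-\zeta^i_t$ is constant in $v^i_t$, and (7) holds with $\hat\pi^i_t=\nu^i$. For agent $j$, put $\phi(v)=\sigma\chi\cos\psi^\top v$. Then

$$Z^j_t=W^j_t-\kappa_t+\phi-\int\phi\,d\pi^j_t=W^j_t+\phi+\log\int e^{-\phi}d\nu^j .$$

So (7) holds with $\hat\pi^j_t=\pi^j_t$.

It remains to bound $W_t$. Since $z\perp n$, (20) and (21) give, for every realization and small $c_3$,

$$\beta^2|W_{t+1}|^2\le\rho^2-\frac{2c\rho|\sigma|}\tau+C(1+\rho)\sigma^2\le\rho^2\Big(1-\frac{c_4}{(1+\rho)\tau^2}\Big).$$

As $\beta^2\ge1-2/H$, we get $|W_{t+1}|\le|W_t|$ whenever $(1+\rho)\tau^2\le c_4H/2$. This holds at time zero if $c_*^2+c_*\le c_4/2$, and hence at every history.

Lemma III.3(b), applied from any history, shows that each policy is a best response there. It also gives $J^i=V^i(x_0)+\Delta_i$.

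For the converse, we may assume all costs are finite. Summing (5) over agents and times and using (6), we obtain

$$\sum_i\big(J^i-V^i(x_0)\big)\ge\mathbb E\sum_t\beta^t\big(\tau\kappa_t-C\sqrt{y_t\kappa_t}\big)\ge-\frac C\tau\,\mathbb E\sum_t\beta^ty_t .$$

Lemma III.2(a) completes the proof. ∎

Taking all $\Delta_i$ equal and negative gives collusive equilibria that capture a constant fraction of the possible joint saving when $|x_0|^2\le H$. In these equilibria every mean action is still $K^ix_t$. The agents collude only on how much they explore, so the feedback gains do not reveal the collusion.

### B. Explosive Policies

The power bound cannot simply be dropped from Theorem III.7.

**Proposition IV.4.** *Let $N=2$, $Q^i=I$, $R^i=1$ and*

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B^1=\begin{pmatrix}-7/4\\1\end{pmatrix},\qquad B^2=\begin{pmatrix}7/4\\1\end{pmatrix}.$$

*For all sufficiently large $\tau$ and $H$, with no relation between them, there is a linear Gaussian NE other than $\pi^*$.*

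*Proof.* Parametrize a gain $K$ by $(l_1,l_2,s_1,s_2)$ near $(\frac12,-\frac12,0,0)$, as follows. Put $w_1=(1,s_1)^\top$, $w_2=(s_2,1)^\top$ and $r_k=(l_kI-A)^{-1}Bw_k$, and define $K$ by $Kr_k=w_k$. Then $Lr_k=l_kr_k$. Write $B^i=\sum_jc_{ij}r_j$. By (3),

$$r_j^\top P^ir_k=\frac{r_j^\top r_k+R_\tau w^i_jw^i_k}{1-\beta l_jl_k},\qquad R_\tau=1+\tau/2 .$$

The four equations $(K^i+\beta R_\tau^{-1}B^{i\top}P^iL)r_k=0$ are thus smooth in $(R_\tau^{-1},\beta)$. At $(0,1)$ they read

$$w^i_k\Big(1+l_k\sum_j\frac{c_{ij}w^i_j}{1-l_jl_k}\Big)=0 .$$

When $s=0$, direct calculation gives $c_{11}=l_1-1/\delta$ and $c_{22}=l_2+1/\delta$, where $\delta=1/l_1-1/l_2-7/2$.

For $i\ne k$, the left side is $s_k$ times a factor equal to $8/5$ at the base point. For $i=k$ and $s=0$, the left sides are nonzero multiples of $l_1-\delta$ and $l_2+\delta$. These two functions vanish at the base point, with Jacobian $\left(\begin{smallmatrix}5&-4\\-4&5\end{smallmatrix}\right)$ in $(l_1,l_2)$. The full Jacobian is therefore block triangular and invertible.

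The implicit function theorem gives a stabilizing solution near $K=\left(\begin{smallmatrix}1&1/4\\1&-1/4\end{smallmatrix}\right)$. Identity (5) holds for it, with covariances from (4). Since $Q^i\succ0$, every deviation of finite cost has $\beta^t\mathbb E|x_t|^2\to0$. Summing (5) shows that the profile is a NE. It differs from $\pi^*$, whose gains tend to zero. ∎

### C. Finite Markov Games

Consider now finitely many states and actions, a common history as in Section II, and stage costs $c^i(x,u)+\tau\,\mathrm{KL}(\pi^i_t\|\mu^i)$ with priors of full support. Let $\pi^*$ be a stationary profile that is a NE from every state, with values $V^i$. Put

$$\mathcal Q^i(x,u)=c^i(x,u)+\beta\,\mathbb E[V^i(x')|x,u].$$

Let $G>0$ bound the change in any $\mathcal Q^i$ caused by changing $u^{-i}$.

**Theorem IV.5.** *There is $C_N$, depending only on $N$, such that if $\tau\ge C_NG\sqrt H$, then every NE coincides with $\pi^*$ almost surely. In a repeated game with costs in $[0,1]$, it suffices that $\tau\ge C_N\sqrt H$.*

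*Proof.* Take $\nu^i=\pi^{i*}(\cdot|x_t)$. Identity (5) and equations (7)–(9) hold with $a_t^{i\top}v+\zeta^i_t$ replaced by

$$\phi(u^i)=\frac1\tau\sum_{u^{-i}}\mathcal Q^i(x_t,u)\,(\pi^{-i}_t-\nu^{-i})(u^{-i}).$$

The operator $\mathcal T$ is now a contraction in the supremum norm, so $W^i$ is bounded. By Pinsker's inequality, $|\phi|\le(G/\tau)\min(1,\sqrt{\kappa_t/2})$.

Put $\xi^i_t=-\log\int e^{-\phi}d\nu^i$ and $\tilde\nu=e^{\xi^i_t-\phi}\nu^i$. Then (11) holds as before. By Jensen's and Pinsker's inequalities,

$$\mathrm{KL}(\pi^i_t\|\nu^i)\le k^i_t+\int\phi\,d(\nu^i-\pi^i_t)\le k^i_t+G\kappa_t/\tau .$$

So (12) holds with $y_t\equiv1$ and $\tau/G$ in place of $\tau$.

Take $C_1=0$ and $y_*=1$. The proof of (13) is unchanged, and (14) and (15) are trivial. The proofs of Lemma III.6 and Theorem III.7 then apply, with $w_t\equiv1$ and constants depending only on $N$. In a repeated game $V^i$ is constant, so we may take $G=1$. ∎

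## V. Conclusion & Future Work

For discounted ERGS games with a stable plant and a common history, regularization of order $\sqrt H$ makes the linear Gaussian equilibrium unique among non-explosive policies. Under Assumption IV.2, no smaller order does. In between a constant and this order, PO still converges linearly, but its limit is one of a continuum of equilibria and is Pareto dominated by some of them.

The constants $c_*$ and $C_*$ do not match, and we have not shown that the transition occurs at a single multiple of $\sqrt H$. Our uniqueness theorem also does not cover equilibria that depend on private information, such as an agent's own unobserved past actions, which the policy class of [1] allows. Determining the threshold for those equilibria, and for games in which Assumption IV.2 fails, remains open.
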